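# Sharp Generalization Error Bounds for Two-Layer Neural Networks with Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error estimate of Li, Tai and Yang for total variation regularized two-layer networks can be improved. For the Rudin–Osher–Fatemi model in dimension $d$ with a Barron solution and $N$ samples, their estimate gives the rate $N^{-1/4}$, up to logarithms. Under the same hypotheses we prove the rate $N^{-(d+3)/(2d+5)}$ for every norm on the gradient. This exponent is attained by wide networks with the maximum norm. For the Euclidean norm and a Lipschitz dual field, the optimal exponent over all widths is $4/7$ when $d\le3$ and $(d+1)/(2d+1)$ when $d\ge3$. The lower bounds use smooth, noiseless data and apply to every minimizer of the empirical loss. The rates improve strictly if only the term containing the labels is sampled.

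## 1 Introduction

Penalizing the input gradient is a classical way to regularize a neural network [3]. The Tikhonov penalty uses the squared norm of the gradient. The total variation (TV) penalty uses the norm itself, and with a quadratic data term it gives the Rudin–Osher–Fatemi (ROF) model [2]. During training, both terms are evaluated at finitely many random points. A network can therefore lower its empirical loss by being flatter where samples are dense and steeper where they are sparse.

Li, Tai and Yang [1] bounded the resulting generalization error by an approximation error and a uniform quadrature error. For softplus networks of width $m$ and an ROF solution in the Barron space, their bound has the order

$$\frac{\log m}{\sqrt m}+\sqrt{\frac{m\log m}{N}}.$$

The best width gives $N^{-1/4}$, up to logarithms. No uniform quadrature estimate can lead to a rate better than the Monte Carlo rate $N^{-1/2}$.

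Later work on TV regularized networks has concentrated on convergence. Langer and Behnamian [4] proved $\Gamma$-convergence results and observed that pointwise gradients can miss the variation of a network. Lunk et al. [5] used bounds of Monte Carlo type to study a nonlocal TV with a general norm.

Faster rates are known for quadratic penalties [6, 7, 8]. For the deep Ritz method with Barron solutions, Xu, Li and Huang [7] improved the estimate of [9] to the exponent $(3d+2)/(6d+2)$. Lu et al. [6] found that sampling the gradient term makes that method suboptimal over Sobolev classes, and proposed evaluating this term more accurately. The arguments of [6, 7] use strong convexity in $H^1$, which the ROF energy lacks. We know of neither a rate beyond $N^{-1/2}$ nor a lower bound for the TV method of [1].

This work provides both. The rates have the form

$$r_N=N^{-\frac{\kappa+1}{2\kappa+1}},$$

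where the effective dimension $\kappa$ depends on how much of the gradient error the energy controls.

| Setting | $\kappa$ | Exponent for $d=1,2,3,4$ | Matching lower bound |
|---|---|---|---|
| Hypotheses of [1], any norm | $d+2$ | $\frac47,\ \frac59,\ \frac6{11},\ \frac7{13}$ | maximum norm, $m\ge\sqrt N$ |
| Euclidean norm, and a Lipschitz dual field in addition | $\max\{d,3\}$ | $\frac47,\ \frac47,\ \frac47,\ \frac59$ | every width $m$ |

All bounds are up to logarithms, with $d$ fixed. A Lipschitz dual field is a standard hypothesis in the finite element analysis of the ROF model [10], although it does not always exist [11]. Without it, for the Euclidean norm and $d\ge2$, we show only that the optimal exponent lies between the two rows.

Section 2 introduces the model and decomposes the excess loss. Section 3 proves the upper bounds, and Section 4 constructs the examples for the lower bounds. Section 5 concludes. The lemmas are proved in the appendices.

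## 2 Preliminaries

### 2.1 TV regularized two-layer networks

Let $\Omega=(0,1)^d$, and let $x_1,\dots,x_N$ be independent uniform samples from $\Omega$, with $N\ge3$. We write $Pf=\int_\Omega f\,dx$ and $P_Nf=\frac1N\sum_if(x_i)$. From now on the samples appear only through $P_N$, and subscripts on $x$ denote coordinates.

Let $R$ be a norm on $\mathbb R^d$ with dual norm $R^*$. The choice in [1] is the Euclidean norm $|\cdot|$. Given a datum $y$, the expected and empirical losses are

$$L(u)=P\big(u^2-2uy+R(\nabla u)\big),\qquad L_N(u)=P_N\big(u^2-2uy+R(\nabla u)\big).$$

Let $\hat u$ be the minimizer of $L$, extended in the usual way to $BV(\Omega)\cap L^2(\Omega)$. The generalization error of $\phi$ is $\mathcal E(\phi)=L(\phi)-L(\hat u)$.

We use the network class of [1]. Put $\tau=\sqrt m$, $\mathrm{SP}_\tau(s)=\tau^{-1}\log(1+e^{\tau s})$, and

$$V_m=\Big\{c+\frac1m\sum_{k=1}^ma_k\,\mathrm{SP}_\tau(\omega_k\cdot x+b_k)\ :\ |c|\le2B,\ |a_k|\le16B,\ |\omega_k|_1=1,\ |b_k|\le1\Big\}.$$

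These networks and their gradients are bounded uniformly in $m$. If $\zeta$ is a standard logistic random variable, then

$$\mathrm{SP}_\tau(s)=\mathbb E\,(s+\zeta/\tau)_+,\qquad \mathbb P(|\zeta|>t)\le2e^{-t}.\tag{1}$$

A network $\phi\in V_m$ is a *$\delta$-minimizer* of $L_N$ if $L_N(\phi)\le\inf_{V_m}L_N+\delta$.

The Barron norm $\|u\|_{\mathcal B}$ is the infimum of $\int(1+|\xi|_1)^2|\tilde u(\xi)|\,d\xi$ over all representations $u(x)=\int e^{i\xi\cdot x}\tilde u(\xi)\,d\xi$ on $\Omega$. The following is the hypothesis of [1, Section 4], and it is in force throughout.

**Assumption 1.** $|y|\le Y$ and $\|\hat u\|_{\mathcal B}<B$.

### 2.2 Dual fields and the excess loss

**Definition 1 (dual field).** A measurable $z:\Omega\to\mathbb R^d$ is a *dual field* for $\hat u$ if $R^*(z)\le1$, $z\cdot\nabla\hat u=R(\nabla\hat u)$, and

$$P(Tv)=0\quad\text{for all }v\in H^1(\Omega),\qquad\text{where } Tv:=2(\hat u-y)v+z\cdot\nabla v.\tag{2}$$

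Condition (2) says that $\operatorname{div}z=2(\hat u-y)$ and that the normal component of $z$ vanishes on $\partial\Omega$.

A dual field exists under Assumption 1. Indeed, $\hat u\in C^2(\overline\Omega)$ minimizes $L$ over $H^1(\Omega)$, and $p\mapsto P(R(p))$ is convex and continuous on $L^2(\Omega)^d$. The sum and chain rules for subdifferentials [12, Chapter I, Section 5] then give $z$. After changing $z$ on a null set, we may assume that the pointwise conditions hold everywhere.

For $v=\phi-\hat u$, set

$$q_\phi=v^2+R(\nabla\phi)-z\cdot\nabla\phi\ \ge\ v^2.$$

The integrands of $L(\phi)$ and $L(\hat u)$ differ by $Tv+q_\phi$. Hence

$$\mathcal E(\phi)=Pq_\phi,\qquad L_N(\phi)-L_N(\hat u)=P_N(Tv)+P_Nq_\phi.\tag{3}$$

Conversely, a smooth function that has a dual field is the minimizer of $L$. This follows from (3) and the strict density of smooth functions in $BV\cap L^2$.

**Assumption 2.** $R=|\cdot|$, and $\hat u$ has an $M$-Lipschitz dual field $z$.

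We treat two cases together:

- Under Assumption 1 alone, put $\kappa=d+2$ and $A=0$.
- Under Assumptions 1 and 2, put $\kappa=\max\{d,3\}$ and $A=I-zz^{\mathsf T}$.

The constants $c,C>0$ may depend on $d,R,B,Y$ and, in the second case, on $M$. They never depend on $m$ or $N$. For $\phi\in V_m$ we have

$$\|v\|_A^2:=P\big(v^2+|A\nabla v|^2\big)\le C\,\mathcal E(\phi).\tag{4}$$

This is immediate in the first case. In the second, $A\nabla\hat u=0$ and $0\le A\le I$, so

$$|A\nabla v|^2=|A\nabla\phi|^2\le|\nabla\phi|^2-(z\cdot\nabla\phi)^2\le2|\nabla\phi|\,\big(|\nabla\phi|-z\cdot\nabla\phi\big).$$

Where $|z|=1$, the norm in (4) contains no derivative in the direction $z$. This is exactly the derivative that appears in $Tv$, and it is the main difficulty.

## 3 Generalization error analysis for TV regularized networks

We need four lemmas. The first removes the logarithm from the approximation bound of [1, 9].

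**Lemma 1.** For every $m\ge1$ there is $\phi_0\in V_m$ with $\|\phi_0-\hat u\|_{H^1(\Omega)}\le Cm^{-1/2}$.

The second shows that a function of small energy cannot concentrate on a small cube. It is the source of the effective dimension $\kappa$.

**Lemma 2.** For every cube $Q\subset\Omega$ of side $h\le1/2$ and every $v\in C^1(\overline\Omega)$,

$$\Big(\frac1{|Q|}\int_Q|v|\,dx\Big)^2\le Ch^{2-\kappa}\log(1/h)\,\|v\|_A^2.$$

The other two control the quadrature errors of the two terms in (3). For $0<\epsilon<1$ we write $\lambda=\log(N/\epsilon)$.

**Lemma 3.** Let $1/h\in[2,N]$ be an integer. Let $\alpha:\Omega\to\mathbb R$ and $\beta:\Omega\to\mathbb R^d$ be measurable, with $h|\alpha|+|\beta|\le1$. With probability at least $1-\epsilon$, every $\phi\in V_m$ and $v=\phi-\hat u$ satisfy

$$\big|(P_N-P)(\alpha v+\beta\cdot\nabla v)\big|\le C\bigg(\lambda\sqrt{\frac{h^{-\kappa}\mathcal E(\phi)}N}+\sqrt{\frac{\lambda h}N}+\frac\lambda N\bigg).$$

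**Lemma 4.** With probability at least $1-\epsilon$, every $\phi\in V_m$ satisfies

$$Pq_\phi\le2P_Nq_\phi+C\Big(N^{-\frac{d+1}{2d+1}}+\frac\lambda N\Big).$$

Following the idea of [6], we also consider a loss in which only the label term is sampled:

$$\tilde L_N(\phi)=P\big(\phi^2+R(\nabla\phi)\big)-2P_N(y\phi).$$

**Theorem 1.** Let $m\ge1$, $\delta\ge0$ and $0<\epsilon<1$. Each of the following holds with probability at least $1-\epsilon$.

(a) Every $\delta$-minimizer $\hat\phi^N\in V_m$ of $L_N$ satisfies

$$\mathcal E(\hat\phi^N)\le C\Big(m^{-1/2}+\lambda^2N^{-\frac{\kappa+1}{2\kappa+1}}\Big)+4\delta.$$

(b) Every $\delta$-minimizer $\tilde\phi^N\in V_m$ of $\tilde L_N$ satisfies

$$\mathcal E(\tilde\phi^N)\le C\Big(m^{-1/2}+\lambda^2N^{-\frac{\kappa+1}{2\kappa-1}}\Big)+2\delta.$$

*Proof.* We use each probabilistic estimate with $\epsilon/3$, which only changes the constants. Take $\phi_0$ from Lemma 1 and put $v_0=\phi_0-\hat u$. The difference of integrands $F=Tv_0+q_{\phi_0}$ satisfies $|F|\le C(|v_0|+|\nabla v_0|)$. It is therefore bounded, and $PF^2\le C/m$. Thus $\mathcal E(\phi_0)\le Cm^{-1/2}$, and Bernstein's inequality gives $P_NF\le C(m^{-1/2}+\lambda/N)$.

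For (a), put $v=\hat\phi^N-\hat u$ and $1/h=\lceil N^{1/(2\kappa+1)}\rceil$. Both $h^{-\kappa}/N$ and $\sqrt{h/N}$ are at most $Cr_N$. By (2) and Lemma 3,

$$|P_N(Tv)|\le C\lambda\Big(\sqrt{r_N\,\mathcal E(\hat\phi^N)}+r_N\Big).$$

By (3) and $\delta$-minimality, $P_Nq_{\hat\phi^N}\le P_NF+\delta+|P_N(Tv)|$. Since $\kappa\ge d$, Lemma 4 gives

$$\mathcal E(\hat\phi^N)\le Cm^{-1/2}+C\lambda\Big(\sqrt{r_N\,\mathcal E(\hat\phi^N)}+r_N\Big)+2\delta.$$

Young's inequality now proves (a).

For (b), put $v=\tilde\phi^N-\hat u$. Since $L(\phi)-\tilde L_N(\phi)=2(P_N-P)(y\phi)$,

$$\mathcal E(\tilde\phi^N)\le\mathcal E(\phi_0)+\delta+2|(P_N-P)(yv)|+2|(P_N-P)(yv_0)|.$$

Apply Lemma 3 with $1/h=\lceil N^{1/(2\kappa-1)}\rceil$, $\alpha=y/(hY)$ and $\beta=0$. With $\tilde r_N=N^{-(\kappa+1)/(2\kappa-1)}$, it yields

$$\big|(P_N-P)\big(y(\phi-\hat u)\big)\big|\le C\lambda\Big(\sqrt{\tilde r_N\,\mathcal E(\phi)}+\tilde r_N\Big)\quad\text{for all }\phi\in V_m.$$

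We conclude by Young's inequality as before. $\square$

The statistical term in (a) is independent of the width, and its exponent exceeds $1/2$ in every dimension. Under Assumption 2 with $d\le3$, the exponents in (a) and (b) are $4/7$ and $4/5$. The next section shows that this difference is real.

## 4 Lower bounds for two-layer neural networks

Fix smooth functions $U$ and $Z$ on $\mathbb R$ with these properties:

- $U(0)=0$, $0\le U'\le1$, $U'$ is supported in $[\frac14,\frac34]$, and $U'=1$ on $[\frac13,\frac23]$.
- $0\le Z\le1$, $Z$ has compact support in $(0,1)$, and $Z=1$ on $[\frac18,\frac78]$.

Given $B>0$, define

$$\hat u(x)=\gamma U(x_1),\qquad z(x)=Z(x_1)e_1,\qquad y=\hat u-\tfrac12Z'(x_1).\tag{5}$$

Here $\gamma\in(0,1]$ is so small that $\|\hat u\|_{\mathcal B}<B$ and $\gamma\|U''\|_{L^1}\le B$. For both $R=|\cdot|$ and $R=|\cdot|_\infty$, the field $z$ is a dual field, so $\hat u$ is the ROF solution. The bound on $y$ and the Lipschitz constant of $z$ are absolute constants.

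We write $x=(x_1,x')$, let $\nabla'$ be the gradient in $x'$, and set $S=\{x\in\Omega:\frac13<x_1<\frac23\}$.

### 4.1 Error analysis of wide networks

We perturb $\hat u$ by ridge functions concentrated on thin slabs inside $S$. Nearly orthogonal ridge functions with vanishing moments were used for entropy lower bounds by Siegel and Xu [13]. Ours must also avoid the flat regions of $\hat u$, where a perturbation has a first-order TV cost.

Let $h>0$ be small, $n=\lfloor1/(10dh)\rfloor$ and $1\le k\le n$. Consider the $J=k^{d-1}n$ indices

$$j=(p,l)\in\{0,\dots,k-1\}^{d-1}\times\{0,\dots,n-1\}.$$

With $\nu_p=1+h|p|_1\le2$, define

$$w_j(x)=\nu_p\sum_{i=0}^{d+2}(-1)^i\binom{d+2}{i}\,\mathrm{SP}_\tau\Big(\frac{x_1+h\,p\cdot x'-\frac12-h(l+i)}{\nu_p}\Big).$$

Each $w_j$ consists of $d+3$ neurons with admissible inner parameters. Its outer weights have absolute sum at most $2^{d+3}$. Moreover, $\nabla'w_j=hp\,\partial_1w_j$.

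**Lemma 5.** Suppose that $\tau h\ge1$ and that $h$ is sufficiently small in terms of $d$. Let $(f_j)$ be either of the families $(w_j/h)$ and $(\partial_1w_j)$.

(a) On $\Omega$ we have $|f_j|\le C$ and $\sum_j|f_j|\le Ck^{d-1}$. On $\Omega\setminus S$ we have $|f_j|\le Ce^{-\tau/40}$.

(b) $P\big(\sum_jc_jf_j\big)^2\le Ch\sum_jc_j^2$ for all real $c_j$.

(c) $\int_S|\partial_1w_j|^2\,dx\ge ch$.

Put $m_N=N^{2/7}\log N$ if $d=1$, and $m_N=\sqrt N$ if $d\ge2$.

**Theorem 2.** Let $y$ be given by (5). Take either $R=|\cdot|$ and $\kappa=\max\{d,3\}$, or $R=|\cdot|_\infty$ and $\kappa=d+2$. There are $c_0,N_0>0$ such that, for $N\ge N_0$ and $m\ge m_N$, the following hold with probability at least $1-CN^{-1/(2\kappa+1)}$.

(a) $\inf_{V_m}L_N\le L_N(\hat u)-2c_0r_N$.

(b) Every $\delta$-minimizer $\hat\phi^N\in V_m$ of $L_N$ with $\delta\le c_0r_N$ satisfies

$$\mathcal E(\hat\phi^N)\ge\frac{c\,r_N}{(\log N)^{2\kappa+2}}.$$

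*Proof.* Set $h=N^{-1/(2\kappa+1)}$, so that

$$r_N=h^{\kappa+1}=\sqrt{h/N}=h^{-\kappa}/N.$$

Uniformly over $m\ge m_N$, we have $mh^d\to\infty$, $\tau h\to\infty$ and $m^{-2}=o(r_N)$. Choose $k=1$ if $R=|\cdot|$ and $d\le3$. Choose $k=n$ otherwise.

*Step 1: a network close to the solution.* Let $U_m$ be the piecewise linear interpolant of $U$ at $\lfloor m/4\rfloor$ equally spaced nodes $t_i$ of $[\frac14,\frac34]$, including the endpoints. Extend it by constants. Then $U_m$ is nondecreasing, and $U_m(t)=\sum_i\alpha_i(t-t_i)_+$ with $\sum_i|\alpha_i|\le\|U''\|_{L^1}$. Define

$$\phi_0(x)=\gamma\sum_i\alpha_i\,\mathrm{SP}_\tau(x_1-t_i)=\gamma\,\mathbb E\,U_m(x_1+\zeta/\tau),\qquad v_0=\phi_0-\hat u.$$

Interpolation changes $U$ by $O(1/m)$ in $W^{1,\infty}$. Smoothing changes $U$ by $O(\tau^{-2})$ in the same norm, because $\zeta$ is centered. The set where $Z<1$ has distance at least $1/8$ from the support of $U_m'$. Hence

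$$\|v_0\|_{W^{1,\infty}}\le C/m,\qquad\partial_1\phi_0\ge0,\qquad(1-Z)\,\partial_1\phi_0\le Ce^{-\tau/8}.\tag{6}$$

The variable $P_N(Tv_0)$ has mean zero and variance at most $C/(m^2N)\le Ch^3r_N^2$. Thus $|P_N(Tv_0)|\le hr_N$ with probability at least $1-Ch$.

*Step 2: the gain from fitting the sample.* Let

$$X_j=P_N(Tw_j),\qquad\Gamma=\frac1J\sum_j|X_j|.$$

Here $Tw_j=Z'w_j+Z\partial_1w_j$ has mean zero and equals $\partial_1w_j$ on $S$. By Lemma 5 it is bounded, and $ch\le P(Tw_j)^2\le Ch$. Since $Nh\ge1$,

$$\mathbb EX_j^2\ge\frac{ch}N,\qquad\mathbb EX_j^4\le C\Big(\frac{h^2}{N^2}+\frac h{N^3}\Big)\le\frac{Ch^2}{N^2}.$$

Hölder's inequality gives $\mathbb E|X_j|\ge(\mathbb EX_j^2)^{3/2}(\mathbb EX_j^4)^{-1/2}\ge cr_N$.

By Lemma 5(a), changing one sample changes $\Gamma$ by at most $Ck^{d-1}/(JN)\le Ch/N$. The Efron–Stein inequality yields $\operatorname{Var}\Gamma\le Ch^2/N=Chr_N^2$. Therefore, for some $c_1>0$, we have $\Gamma\ge c_1r_N$ with probability at least $1-Ch$.

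For a constant $a\in(0,1)$ to be chosen, define

$$w=-\frac aJ\sum_j\operatorname{sign}(X_j)\,w_j,\qquad\phi_1=\phi_0+w.$$

On the event just described,

$$P_N(Tw)=-a\Gamma\le-c_1ar_N.\tag{7}$$

We check that $\phi_1\in V_m$ when $2^{d+3}a\le B$ and $N$ is large. It has at most $m/4+(d+3)J\le m/2$ neurons, and its outer weights have absolute sum at most $2B$. Split a neuron of weight $\alpha$ into $\lceil m|\alpha|/(16B)\rceil$ equal copies. This produces at most $m$ neurons, each with weight at most $16B/m$ in absolute value. The remaining places are filled with zero weights.

*Step 3: the cost of the perturbation.* For either family in Lemma 5, consider the Gram matrices $G=(P(f_if_j))$ and $G_N=(P_N(f_if_j))$. In the Frobenius norm,

$$\mathbb E\|G_N-G\|_F^2\le\frac1N\,P\Big(\sum_jf_j^2\Big)^2\le\frac{Ck^{2d-2}}N\le Ch^3,$$

where we used $\kappa\ge d$. So $\|G_N-G\|_F\le h$ for both families, with probability at least $1-Ch$. On this event Lemma 5(b) holds with $P_N$ in place of $P$, simultaneously for all coefficients. Since $J\ge ck^{d-1}/h$,

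$$P_Nw^2\le Ca^2h^4k^{1-d},\qquad P_N|\nabla'w|^2\le Ca^2h^4k^{3-d}.\tag{8}$$

Next we estimate $e=R(\nabla\phi_1)-z\cdot\nabla\phi_1$. Outside $S$, (6) and Lemma 5(a) give

$$e\le(1-Z)\,\partial_1\phi_0+2|\nabla w|\le Ce^{-\tau/40}=o(r_N).$$

On $S$ we have $\nabla\hat u=\gamma e_1$ and $|\nabla w|\le Cak^{d-1}/J\le Ch$. For large $N$ it follows that $\partial_1\phi_1\ge\gamma/2\ge|\nabla'w|$ there. Consequently, on $S$,

$$e=0\quad\text{if }R=|\cdot|_\infty,\qquad e\le\gamma^{-1}|\nabla'w|^2\quad\text{if }R=|\cdot|.$$

For the maximum norm only the first bound in (8) is needed, and it is at most $Ca^2h^{d+3}$. For the Euclidean norm both bounds are at most $Ca^2h^4$ if $d\le3$, and at most $Ca^2h^{d+1}$ if $d>3$. In every case,

$$P_Nq_{\phi_1}\le2P_Nv_0^2+2P_Nw^2+P_Ne\le Ca^2r_N+o(r_N),$$

with $C$ independent of $a$. Combining this with (3), Step 1 and (7), we obtain

$$L_N(\phi_1)-L_N(\hat u)\le\big(-c_1a+Ca^2+o(1)\big)r_N.$$

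A sufficiently small fixed $a$ proves (a).

*Step 4: a network of small error cannot obtain this gain.* Let $v=\hat\phi^N-\hat u$. By (a), (3) and $q_{\hat\phi^N}\ge0$, we have $P_N(Tv)\le-c_0r_N$.

Apply Lemma 3 with $\epsilon=1/N$ and the finer mesh size $h'$ given by $1/h'=\lceil(\log N)^2/h\rceil$. Its last two terms are $o(r_N)$. Hence

$$c_0r_N\le C(\log N)^{\kappa+1}\sqrt{r_N\,\mathcal E(\hat\phi^N)}+o(r_N),$$

which proves (b). $\square$

For the Euclidean norm and $d\le3$, the perturbation depends only on $x_1$. It changes the slope between level sets without bending them, so its TV cost is negligible. This one-dimensional effect produces the exponent $4/7$. For $d>3$ there are enough directions to make bending the level sets more profitable. For the maximum norm, slight bending is free, which accounts for $\kappa=d+2$.

### 4.2 Error analysis of narrow networks

A small width might prevent this overfitting. The next theorem shows that, for the Euclidean norm, the approximation error is then too large.

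**Theorem 3.** Let $R=|\cdot|$ and $B>0$. For every $m\ge1$ there is a smooth datum satisfying Assumptions 1 and 2, with $Y$ and $M$ depending only on $d$, such that every $\phi\in V_m$ satisfies

$$\mathcal E(\phi)\ge cm^{-2}\quad\text{if }d=1,\qquad\mathcal E(\phi)\ge cm^{-1}\quad\text{if }d\ge2.$$

*Proof.* Fix a nonzero $\chi\in C_c^\infty((\frac13,\frac23)^d)$. Let $K=K_0\tau$, where $K_0$ is a large constant, and set

$$\hat u=\gamma\big(U(x_1)+K^{-2}\chi(x)\cos(Kx_d)\big).$$

Multiplication by the cosine shifts the Fourier transform of $\chi$ by $\pm Ke_d$. Thus $\|\hat u\|_{\mathcal B}/\gamma$ is bounded in terms of $d$, uniformly in $K\ge1$. We fix $\gamma\le1$ so that $\|\hat u\|_{\mathcal B}<B$ for all such $K$.

For large $K_0$ we have $\partial_1\hat u\ge\gamma/2$ on $S$. Define $z=\nabla\hat u/|\nabla\hat u|$ on $S$ and $z=Z(x_1)e_1$ elsewhere, and put $y=\hat u-\frac12\operatorname{div}z$. The field $z$ equals $Z(x_1)e_1$ off the support of $\chi$, so it is a smooth dual field. The second derivatives of $\hat u/\gamma$ are bounded uniformly in $K$. This gives the required $Y$ and $M$.

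Let $\phi\in V_m$, $v=\phi-\hat u$ and $g=\chi\sin(Kx_d)$. Direct differentiation gives

$$P(g\,\partial_d\hat u)=-\frac{\gamma}{2K}P\chi^2+O(K^{-2}).$$

We have $0\le\mathrm{SP}_\tau'\le1$, $\|\mathrm{SP}_\tau''\|_{L^1}=1$ and $\|\mathrm{SP}_\tau'''\|_{L^1}=\tau/2$. Two integrations by parts in $x_d$ therefore give

$$|P(g\,\partial_d\phi)|\le K^{-2}P\big|\partial_d^2(\chi\,\partial_d\phi)\big|\le C\tau K^{-2}.$$

For large $K_0$ it follows that

$$P(g\,\partial_dv)\ge c/K,\tag{9}$$

with $c$ independent of $K_0$.

If $d=1$, integration by parts bounds the left side of (9) by $CK\|v\|_{L^2}$. Thus $\mathcal E(\phi)\ge cK^{-4}$.

If $d\ge2$, consider on the support of $\chi$ the vector field

$$W=\gamma^{-1}(\partial_1\hat u\,e_d-\partial_d\hat u\,e_1)=e_d+K^{-1}g\,e_1+O(K^{-2}).$$

It is bounded and orthogonal to $z$, so $|W\cdot\nabla v|\le C|A\nabla v|$. Both $\nabla v$ and $\partial_1(g^2)$ are bounded uniformly in $K$. Integrating by parts in $x_1$ and using (4), we find

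$$P(g\,\partial_dv)=P(g\,W\cdot\nabla v)+K^{-1}P\big(v\,\partial_1(g^2)\big)+O(K^{-2})\le C\sqrt{\mathcal E(\phi)}+CK^{-2}.$$

With (9) and a sufficiently large $K_0$, this gives $\mathcal E(\phi)\ge cK^{-2}$. Since $K^2=K_0^2m$, both claims follow. $\square$

**Corollary 1.** Let $R=|\cdot|$, $\kappa=\max\{d,3\}$ and $B>0$. Let $Y$ and $M$ be sufficiently large in terms of $d$. For large $N$ and $\delta\le c_0r_N$, the $\delta$-minimizers of $L_N$ over $V_m$ obey the following bounds, with probability tending to one uniformly in $m$.

(a) If $m\ge N^{8/7}$, then $\mathcal E(\hat\phi^N)\le Cr_N(\log N)^2$ for each datum satisfying Assumptions 1 and 2.

(b) For every $m\ge1$, some datum satisfying Assumptions 1 and 2 has $\mathcal E(\hat\phi^N)\ge cr_N(\log N)^{-2\kappa-2}$.

*Proof.* Part (a) is Theorem 1(a) with $\epsilon=1/N$. Part (b) follows from Theorem 2 if $m\ge m_N$, and from Theorem 3 if $m<m_N$. $\square$

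**Remark.** For $d=1$, Assumption 2 is automatic for $R=|\cdot|$, because $z'=2(\hat u-y)$ is bounded. In every dimension the examples satisfy the hypotheses of [1]. Thus no choice of width gives the method of [1] a worst-case exponent above $\min\{4/7,\ (d+1)/(2d+1)\}$.

## 5 Conclusion and future works

Under the hypotheses of [1], sufficiently wide TV regularized two-layer networks converge faster than the Monte Carlo rate. With the Euclidean norm and a Lipschitz dual field, the optimal exponent is exactly $\min\{4/7,\ (d+1)/(2d+1)\}$. This limit belongs to the loss $L_N$, since Theorem 1(b) obtains a better rate from the same labeled samples.

For the Euclidean norm and $d\ge2$, it remains open whether Assumption 2 can be removed. In the plane, the exponent without it lies between $5/9$ and $4/7$. We have not optimized the logarithmic factors or tracked the dependence of the constants on $d$.

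## Appendix A. Proof of Lemma 1

We use the integral representation of Klusowski and Barron [14]. Choose $\tilde u$ representing $\hat u$ with $\int(1+|\xi|_1)^2|\tilde u|\,d\xi<B$. Taylor's formula for $s\mapsto e^{i|\xi|_1s}$ on $[-1,1]$ gives

$$\hat u(x)=\hat u(0)+\nabla\hat u(0)\cdot x-\sum_\pm\int_{\mathbb R^d}\int_0^1|\xi|_1^2\operatorname{Re}\big(e^{\pm i|\xi|_1t}\tilde u(\xi)\big)\Big(\pm\frac{\xi\cdot x}{|\xi|_1}-t\Big)_+dt\,d\xi.\tag{10}$$

Replace $(\cdot)_+$ by $\mathrm{SP}_\tau$. This changes the function by at most $C/\tau$ in $W^{1,\infty}(\Omega)$, because

$$|\mathrm{SP}_\tau(s)-s_+|\le1/\tau,\qquad\int_{\mathbb R}\big|\mathrm{SP}_\tau'(s)-\mathbf 1_{\{s>0\}}\big|\,ds\le2/\tau.$$

Express the linear term through $s=\mathrm{SP}_\tau(s)-\mathrm{SP}_\tau(-s)$. The resulting function is $\hat u(0)$ plus an integral of admissible neurons against a signed measure of mass at most $2B$. Also $|\hat u(0)|\le B$.

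Following Maurey's argument [15], sample $m$ neurons independently from the normalized total variation of this measure, with the corresponding signs and mass. The resulting network lies in $V_m$, and its expected squared $H^1$ distance from the integral representation is at most $C/m$. Since $\tau=\sqrt m$, the lemma follows. $\square$

## Appendix B. Proof of Lemma 2

In the case $A=0$, $\kappa=d+2$, the claim follows from the Cauchy–Schwarz inequality. Suppose that Assumption 2 holds. We spread the cube by random flows along the directions controlled by $A$.

Extend $v$ and $z$ to $\mathbb R^d$ by repeated reflection in the faces of $\Omega$. The function $v$ is reflected evenly, and the normal component of $z$ changes sign. That component vanishes on the faces, so the extended $z$ is $M$-Lipschitz. Hence $A$ is $2M$-Lipschitz in operator norm. The function $|A\nabla v|$ is reflected evenly.

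For $|\theta|\le1$, let $\Phi^t_\theta$ be the flow of the vector field $A(\cdot)\theta$. Its speed is at most one, and its inverse is $\Phi^t_{-\theta}$. Let $0\le t\le t_0:=1/(1+6M)$. Gronwall's inequality shows that $\Phi^t_\theta$ is $2$-Lipschitz, and that $\Delta(t)=\Phi^t_\theta(x)-\Phi^t_{\theta'}(x)$ satisfies $|\Delta(t)|\le2t|\theta-\theta'|$. The differential equations then give

$$\big|\Delta'(t)-A(x)(\theta-\theta')\big|\le2Mt|\theta-\theta'|+2M|\Delta(t)|\le6Mt|\theta-\theta'|.$$

If $\theta-\theta'$ is orthogonal to $z(x)$, then $A(x)(\theta-\theta')=\theta-\theta'$. Integration yields

$$|\Delta(t)|\ge(t-3Mt^2)|\theta-\theta'|\ge\tfrac t2|\theta-\theta'|.$$

Thus the set $\{|\theta|\le1:\Phi^t_{-\theta}(x)\in Q\}$ meets each hyperplane orthogonal to $z(x)$ in a set of diameter at most $2\sqrt d\,h/t$. If $z(x)=0$, use any parallel family of hyperplanes. By Fubini's theorem, the set has volume at most $C\min\{1,h/t\}^{d-1}$.

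Now let $X$ and $\theta$ be independent and uniform on $Q$ and on the unit ball, respectively. By a change of variables, $\Phi^t_\theta(X)$ has a density $\rho_t$ supported in $[-1,2]^d$, with

$$\|\rho_t\|_\infty\le Ch^{-d}\min\{1,h/t\}^{d-1}\le Ch^{-1}(h+t)^{1-d}.$$

In particular, almost every trajectory spends zero time on the reflection hyperplanes. The chain rule along trajectories gives

$$\frac1{|Q|}\int_Q|v|\,dx\le\int|v|\,\rho_{t_0}\,dx+\int|A\nabla v|\,H\,dx,\qquad H=\int_0^{t_0}\rho_t\,dt.$$

Each $\rho_t$ has integral one. Hence $\|\rho_{t_0}\|_{L^2}^2\le C/h$, and

$$\|H\|_{L^2}^2=2\int_0^{t_0}\int_0^t\langle\rho_s,\rho_t\rangle\,ds\,dt\le\frac Ch\int_0^1t\,(h+t)^{1-d}\,dt.$$

The last integral is $O(1)$ for $d\le2$, $O(\log(1/h))$ for $d=3$, and $O(h^{3-d})$ for $d\ge4$. The Cauchy–Schwarz inequality on $[-1,2]^d$ finishes the proof. $\square$

## Appendix C. Proof of Lemma 3

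Write $\Lambda v=\alpha v+\beta\cdot\nabla v$. Divide $\Omega$ into cubes of side $h$. Let $\Pi$ be the $L^2$ projection onto functions that are affine on each cube, and differentiate $\Pi v$ cube by cube. By scaling, on each cube $Q$,

$$|\Pi v|+h|\nabla\Pi v|\le\frac C{|Q|}\int_Q|v|\,dx.\tag{11}$$

We treat $\Pi v$ and $v-\Pi v$ separately.

*The projected part.* By (11) and Lemma 2, the functional $\ell_x(v)=(\Lambda\Pi v)(x)$ has dual norm at most $b_0=C\sqrt{\lambda h^{-\kappa}}$ with respect to the Hilbert norm $\|\cdot\|_A$. These functionals lie in a finite-dimensional Hilbert space. Independence gives

$$\mathbb E\|(P_N-P)\ell\|^2\le b_0^2/N.$$

Changing one sample changes this norm by at most $2b_0/N$. By McDiarmid's inequality, $\|(P_N-P)\ell\|\le Cb_0\sqrt{\lambda/N}$ with probability at least $1-\epsilon/2$. On that event, (4) gives, for all $\phi\in V_m$,

$$|(P_N-P)\Lambda\Pi v|\le C\lambda\sqrt{h^{-\kappa}\mathcal E(\phi)/N}.$$

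*The remainder.* We use the fact, familiar from discrepancy theory [16], that a hyperplane meets few cubes. For $\theta=(\omega,b)$ with $|\omega|_1=1$ and $|b|\le1$, put

$$g_\theta(x)=(\omega\cdot x+b)_+,\qquad\nabla g_\theta(x)=\omega\,\mathbf 1_{\{\omega\cdot x+b>0\}}.$$

A ReLU neuron with $|b|>1$ is affine on $\Omega$. By (1) and (10), $v$ is therefore an affine function plus $\int g_\theta\,d\mu(\theta)$, where $\mu$ has total variation at most $18B$. The bias has a density in both representations, so we may differentiate under the integral at every $x$. Since $\Pi$ preserves affine functions,

$$|(P_N-P)\Lambda(v-\Pi v)|\le18B\sup_\theta|(P_N-P)F_\theta|,\qquad F_\theta=\Lambda(g_\theta-\Pi g_\theta).$$

The function $g_\theta$ is $1$-Lipschitz. Applying (11) after subtracting a constant shows that $|F_\theta|\le C$. Moreover, $F_\theta$ vanishes on cubes that miss the hyperplane $\omega\cdot x+b=0$. It is thus supported in $\{|\omega\cdot x+b|\le h\}$, which has volume at most $2dh$. Hence $PF_\theta^2\le Ch$.

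Take an $N^{-2}$-net of the parameters in the $\ell_1$ metric, with at most $CN^{2d}$ points. If $\theta'=(\omega',b')$ is a nearest net point to $\theta$, then (11) and $h\ge1/N$ give

$$|F_\theta-F_{\theta'}|\le C/N+I_{\theta'},\qquad I_{\theta'}=\mathbf 1_{\{|\omega'\cdot x+b'|\le N^{-2}\}},\qquad PI_{\theta'}\le CN^{-2}.$$

Apply Bernstein's inequality to all $F_{\theta'}$ and $I_{\theta'}$, and take a union bound. With probability at least $1-\epsilon/2$,

$$\sup_\theta|(P_N-P)F_\theta|\le C\big(\sqrt{\lambda h/N}+\lambda/N\big).$$

Adding the two parts proves the lemma. $\square$

## Appendix D. Proof of Lemma 4

We use four standard results. Covering numbers are taken at radius $\eta\in(0,1)$ in $L^2(\nu)$, uniformly over finitely supported probability measures $\nu$.

1. Indicators of half-spaces in $\mathbb R^d$ have covering numbers at most $C\eta^{-2d}$. This is Haussler's packing lemma for a shatter function of degree $d$ [16, Lemma 5.14].
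2. If a class bounded by one has covering numbers at most $C\eta^{-W}$, its closed convex hull has logarithmic covering numbers at most $C'\eta^{-2W/(W+2)}$ [17, Theorem 2.6.9].
3. Suppose that a class bounded by one has logarithmic covering numbers at most $C\eta^{-2\rho}$, with $0<\rho<1$. Then the expected Rademacher average of its members with $Pf^2\le s$ is at most $\Psi(s)=C'\big(s^{(1-\rho)/2}N^{-1/2}+N^{-1/(1+\rho)}\big)$ [18, Section 3.4].
4. If that class takes values in $[0,1]$ and $\Psi(s_*)=s_*$, then with probability at least $1-\epsilon$ all its members satisfy $Pf\le2P_Nf+C\big(s_*+\log(1/\epsilon)/N\big)$ [19, Theorem 3.3].

For $|s|\le2$ we have

$$\mathrm{SP}_\tau(s)=\mathrm{SP}_\tau(-2)+\int_{-2}^2\mathrm{SP}_\tau'(t)\,\mathbf 1_{\{s>t\}}\,dt,\qquad\mathrm{SP}_\tau'(s)=\mathbb E\,\mathbf 1_{\{s+\zeta/\tau>0\}}.$$

Thus every $\phi\in V_m$, and each of its first partial derivatives, lies in a fixed multiple of the closed symmetric convex hull of half-space indicators. By results 1 and 2, these classes have logarithmic covering numbers at most $C\eta^{-2d/(d+1)}$.

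The value $q_\phi(x)$ is a Lipschitz function of $(\phi(x),\nabla\phi(x))$ on their bounded range, uniformly in $x$. So the same covering bound holds for $\{q_\phi\}$. After division by a constant, this class takes values in $[0,1]$. Results 3 and 4 apply with $\rho=d/(d+1)$, for which $s_*\le CN^{-(d+1)/(2d+1)}$. $\square$

## Appendix E. Proof of Lemma 5

Let

$$\psi(t)=\sum_{i=0}^{d+2}(-1)^i\binom{d+2}i(t-i)_+.$$

This function is Lipschitz and supported in $[0,d+2]$. Its Fourier transform is $\widehat\psi(\xi)=-(1-e^{-i\xi})^{d+2}/\xi^2$. Put $s_p=\nu_p/(\tau h)\le2$ and $\psi_p(t)=\mathbb E\,\psi(t+s_p\zeta)$. By (1),

$$w_j(x)=h\,\psi_p\Big(\frac{x_1-1/2}h+p\cdot x'-l\Big),\qquad|\psi_p(t)|+|\psi_p'(t)|\le Ce^{-\operatorname{dist}(t,[0,d+2])/s_p}.\tag{12}$$

(a) The exponential bound in (12) gives $|f_j|\le C$. Summing it first over $l$ and then over $p$ gives $\sum_j|f_j|\le Ck^{d-1}$.

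Both $h\,p\cdot x'$ and $hl$ lie in $[0,1/10]$. For $x_1\notin(\frac13,\frac23)$ and small $h$, the argument of $\psi_p$ therefore has distance at least $1/(20h)$ from $[0,d+2]$. Since $1/s_p\ge\tau h/2$, we obtain $|f_j|\le Ce^{-\tau/40}$ there.

(b) Extend the $x_1$ integral to $\mathbb R$, and substitute $t=(x_1-\frac12)/h$. The Fourier transform of $\sum_jc_jf_j$ in $t$ is

$$(i\xi)^\sigma\,\widehat\psi(\xi)\sum_p\mathbb E\big(e^{is_p\xi\zeta}\big)\,C_p(\xi)\,e^{i\xi p\cdot x'},\qquad C_p(\xi)=\sum_lc_{p,l}\,e^{-il\xi},$$

where $\sigma$ is $0$ or $1$ according to the family. Cover $[0,1]$ by whole periods of length $2\pi/|\xi|$. Orthogonality shows that, for any coefficients $b_p$,

$$\int_{[0,1]^{d-1}}\Big|\sum_pb_pe^{i\xi p\cdot x'}\Big|^2dx'\le\Big(1+\frac{2\pi}{|\xi|}\Big)^{d-1}\sum_p|b_p|^2.$$

Since $|\widehat\psi(\xi)|\le C\min\{|\xi|^d,|\xi|^{-2}\}$,

$$|\xi|^{2\sigma}|\widehat\psi(\xi)|^2\Big(1+\frac{2\pi}{|\xi|}\Big)^{d-1}\le\frac C{1+\xi^2}.$$

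Plancherel's theorem and the $2\pi$-periodicity of $C_p$ now give

$$P\Big(\sum_jc_jf_j\Big)^2\le Ch\sum_p\int_{\mathbb R}\frac{|C_p(\xi)|^2}{1+\xi^2}\,d\xi\le Ch\sum_jc_j^2.$$

(c) The characteristic function $\mathbb Ee^{is\xi\zeta}=\pi s\xi/\sinh(\pi s\xi)$ is positive and nonincreasing in $s>0$. Since $s_p\le2$, Plancherel's theorem gives $\|\psi_p'\|_{L^2(\mathbb R)}^2\ge c$. For each $x'$ we therefore have $\int_{\mathbb R}|\partial_1w_j|^2\,dx_1\ge ch$.

By (12), the contribution from $x_1\notin(\frac13,\frac23)$ is at most $Che^{-\tau/40}$. This is negligible for small $h$, because $\tau\ge1/h$. Integration over $x'$ completes the proof. $\square$

## References

[1] L. Li, X.-C. Tai and J. Yang. Generalization error analysis of neural networks with gradient based regularization. arXiv:2107.02797, 2021.

[2] L. I. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

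[3] H. Drucker and Y. Le Cun. Improving generalization performance using double backpropagation. *IEEE Transactions on Neural Networks*, 3:991–997, 1992.

[4] A. Langer and S. Behnamian. DeepTV: A neural network approach for total variation minimization. arXiv:2409.05569, 2024.

[5] Y. Lunk, A. Y. Krasnopolsky, D. Garreau and L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.

[6] Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: Fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897, 2021.

[7] X. Xu, Y. Li and Z. Huang. Refined generalization analysis of the deep Ritz method and physics-informed neural networks. *International Conference on Machine Learning*, 2025. arXiv:2401.12526.

[8] Y. Xu and J. Z. Yang. Gradient-penalized deep learning under convex losses: Joint estimation of functions and their gradients. arXiv:2612.34297, 2026.

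[9] J. Lu, Y. Lu and M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. arXiv:2101.01708, 2021.

[10] A. Chambolle and T. Pock. Crouzeix–Raviart approximation of the total variation on simplicial meshes. *Journal of Mathematical Imaging and Vision*, 62:872–899, 2020.

[11] S. Bartels, R. Tovey and F. Wassmer. Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. arXiv:2106.13561, 2021.

[12] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[13] J. W. Siegel and J. Xu. Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997, 2021.

[14] J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64:7649–7656, 2018.

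[15] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

[16] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Lecture Notes in Mathematics 2033, Springer, 2011.

[19] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.
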